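# A Short Proof of False Discovery Rate Control in Parallel Sequential Change Detection

Claude

*Autonomous unpublished manuscript*

***Abstract*—Chen, Zhang, and Poor bounded the false discovery rate (FDR) of their procedure MD-FDR by the nominal level α plus a term that depends on the deadline. Their model has independent data streams, known pre- and post-change densities, and change points drawn from a known prior. For this model, the bound FDR ≤ α is proved for every deadline by integrating one inequality between two densities. The proof uses no martingale, posterior probability, delay estimate, or ranking of the streams, and it needs no regularity condition. With the ranked thresholds of MD-FDR, the same integration also covers arbitrary fixed change points. For J ≥ 2 known post-change densities, it bounds the FDR of the related procedure MDI-Heuristic by Jα, and an example shows that this FDR can exceed α.**

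***Index Terms*—change of measure, false discovery rate, likelihood ratio, multiple change detection**

## I. INTRODUCTION

Wald [1] bounded the error probabilities of a sequential test by a simple observation: where the test stops and rejects, one density is at most a fixed multiple of the other. The purpose of this paper is to show that the same observation suffices for a multiple change detection problem.

In that problem, many independent streams are monitored, and each has its own change point. A stream is declared once it appears to have changed, and is then no longer observed. Errors are measured by the false discovery rate (FDR) [2], the expected fraction of declarations that are premature. Chen, Zhang, and Poor [3] introduced the procedure MD-FDR for this setting, and their main theorem [3, Thm. 1] bounds its FDR. Their proof combines a maximal inequality with a decomposition over the possible sets of falsely declared streams. A second part accounts for the deadline through an asymptotic formula for the detection delay.

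Later work offers two shorter routes. The first is Bayesian, in the tradition of [4]. Nitzan, Halme, and Koivunen [5, Thm. 2] proved FDR control for a rule that declares a stream when its posterior probability of change reaches $1-\alpha$, and they noted that the thresholds of MD-FDR are more stringent. Lu, Chen, and Li [6] related the FDR of [3] to posterior error rates at individual epochs. The second route uses e-values [7]. Dandapanthula and Ramdas [8, Prop. 3.4] obtained FDR control at a stopping time for a class of statistics that includes the one in [3].

Either route can be adapted to give FDR ≤ α for MD-FDR, so we do not claim that bound as a discovery. Our contributions, all for independent streams with known densities, are the following.

1. We prove [3, Thm. 1] from the definitions, with one displayed inequality and a summation. The deadline term and the regularity assumptions disappear.
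2. We show that the same inequality, used with the ranked thresholds, controls the FDR of MD-FDR when the change points are fixed rather than random.
3. We apply it to MDI-Heuristic, a procedure for $J\ge2$ change types whose analysis was left open in [3]. Its FDR is at most $J\alpha$, and can be greater than $\alpha$.

Sections II and III recall the model and the procedure. Section IV-A contains the whole proof of the main theorem, and the rest of Section IV treats fixed change points and compares the proof with earlier ones. Section V treats detection and isolation, and Section VI concludes. The other theorems of [3], on delays and on the window-limited procedure MDI-FDR, are not considered here.

## II. PROBLEM SETUP

There are $K$ streams, indexed by $k\in[K]=\{1,\dots,K\}$. Stream $k$ has samples $X^{(k)}_1,X^{(k)}_2,\dots$ and a change point $t^{(k)}\in\{1,2,\dots\}\cup\{\infty\}$ with prior $\pi_m=P(t^{(k)}=m)$. Given $t^{(k)}$, the samples are independent, with density $h_0$ before epoch $t^{(k)}$ and density $h_1$ from that epoch on. The streams, together with their change points, are mutually independent. Densities are taken with respect to a σ-finite measure, whose $n$-fold product is written $dx$.

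For $x=(x_1,\dots,x_n)$, let

$$
f_n(x)=\sum_{1\le m\le\infty}\pi_m\prod_{i\le n,\ i<m}h_0(x_i)\prod_{m\le i\le n}h_1(x_i),
\qquad
g_n(x)=\prod_{i\le n}h_0(x_i). \tag{1}
$$

Thus $f_n$ is the density of the first $n$ samples of a stream, and $g_n$ is their density when its change point is later than $n$.

**Definition.** A *decision procedure* with deadline $\bar N\le\infty$ starts with all streams active. At each epoch $n<\bar N$, it reads the $n$-th sample of every active stream. It then declares a subset of the active streams, chosen as a measurable function of the samples read so far. A declared stream is never read again. We write $T^{(k)}$ for the epoch at which stream $k$ is declared, with $T^{(k)}=\infty$ if there is none.

**Definition.** Let $R=\#\{k:T^{(k)}<\infty\}$ and $V=\#\{k:T^{(k)}<t^{(k)}\}$. The *false discovery rate* is

$$
\mathrm{FDR}=E\left[\frac{V}{R\vee1}\right].
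$$

Here $R$ and $V$ count only declarations made before the deadline, so they are the quantities $\bar R$ and $\bar V$ of [3].

## III. DECISION PROCEDURE

The statistic of [3] is the average likelihood ratio

$$
G^{(k)}_n=\sum_{1\le m\le\infty}\pi_m\prod_{m\le i\le n}\frac{h_1(X^{(k)}_i)}{h_0(X^{(k)}_i)}
=\frac{f_n}{g_n}\big(X^{(k)}_1,\dots,X^{(k)}_n\big), \tag{2}
$$

where empty products equal one. We use the last expression, with $a/0=\infty$ for $a>0$ and $0/0=0$. Given $\alpha\in(0,1)$, the thresholds are $Q_s=K/(s\alpha)$ for $s\in[K]$.

**Algorithm 1 (MD-FDR [3]).** At each epoch $n<\bar N$, with $r$ streams already declared:

1. Sort the statistics of the active streams as $G_{[1]}\ge\dots\ge G_{[K-r]}$, breaking ties by index.
2. Find the largest $a$ with $G_{[a]}\ge Q_{r+a}$, and set $a=0$ if there is none.
3. Declare the first $a$ streams in this order.

In [3] the statistics are sorted upward, and its rank $l$ corresponds to $a=K-r-l+1$.

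Every threshold is at least $1/\alpha$, so MD-FDR satisfies

$$
T^{(k)}=n\quad\Longrightarrow\quad G^{(k)}_n\ge1/\alpha. \tag{3}
$$

The main proof uses nothing else about Algorithm 1.

## IV. ANALYSIS OF THE DECISION PROCEDURE

### A. False Discovery Rate

**Theorem 1.** *In the model of Section II, every decision procedure satisfying (3) has* $\mathrm{FDR}\le\alpha$*. In particular, this holds for MD-FDR with any $K$ and any deadline $\bar N\le\infty$.*

*Proof.* Fix a stream $k$ and an epoch $n$, and put

$$
W_{k,n}=\frac{\mathbf 1\{T^{(k)}=n\}}{R\vee1}.
$$

Let $X$ be the first $n$ samples of stream $k$, and let $Y$ be all the samples of the other streams. The pair $(X,Y)$ determines whether $T^{(k)}=n$. If so, stream $k$ is not read again, and $(X,Y)$ determines $R$ as well. Hence $W_{k,n}=w(X,Y)$ for a measurable function $w\ge0$.

By (2) and (3), $g_n(x)\le\alpha f_n(x)$ wherever $w(x,y)>0$. Since $Y$ is independent of $(t^{(k)},X)$,

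$$
\begin{aligned}
E\big[W_{k,n}\mathbf 1\{t^{(k)}>n\}\big]
&=P(t^{(k)}>n)\;E\!\int w(x,Y)\,g_n(x)\,dx\\
&\le\alpha\,E\!\int w(x,Y)\,f_n(x)\,dx
\;=\;\alpha\,E[W_{k,n}].
\end{aligned} \tag{4}
$$

Sum over $k$ and $n$. The left side becomes $E[V/(R\vee1)]$, and the right side becomes $\alpha E[R/(R\vee1)]\le\alpha$. ∎

This contains [3, Thm. 1]. That theorem assumes that the Kullback–Leibler divergence $I$ of $h_1$ from $h_0$ is positive and finite, that $\bar t=E[t^{(k)}\mid t^{(k)}<\infty]$ is finite, and that $\pi$ has finite entropy. It concludes that

$$
\mathrm{FDR}\le\alpha+\frac{K\bar t+I^{-1}(K\log K-K\log\alpha)+o(K)}{\bar N}, \tag{5}
$$

and that the level $\alpha$ is met when $(K\log K)/\bar N\to0$. Both conclusions follow from Theorem 1, because the fraction in (5) is nonnegative when its $o(K)$ term is taken to be zero. None of the three assumptions is needed.

### B. Fixed Change Points

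Theorem 1 holds even if all thresholds are lowered to $1/\alpha$. The ranked thresholds provide something further: the prior need not be correct. A stream declared in Step 3 has a statistic of at least $Q_{r+a}$, and $r+a\le R$. Hence MD-FDR satisfies

$$
T^{(k)}=n\quad\Longrightarrow\quad G^{(k)}_n\ge\frac{K}{\alpha R}. \tag{6}
$$

This is the self-consistency property of [9], in the form used in [7].

**Theorem 2.** *Let the streams be independent, with densities $h_0,h_1$ and arbitrary fixed change points $t^{(1)},\dots,t^{(K)}\le\infty$. Then MD-FDR, computed from any prior $\pi$ and with any deadline, has* $\mathrm{FDR}\le\alpha$*.*

*Proof.* Fix $k$ and $n<t^{(k)}$, and take $w$ as above. Where $w>0$ we have $w=1/R$, so (6) gives

$$
w\,g_n\le\frac{\alpha}{K}\,\mathbf 1\{w>0\}\,f_n.
$$

Let $P'$ be the law under which $t^{(k)}$ is drawn from $\pi$ and the other streams are unchanged. Integrating as in (4) gives $E[W_{k,n}]\le(\alpha/K)\,P'(T^{(k)}=n)$. The sum over $n<t^{(k)}$ is at most $\alpha/K$, and summing over $k$ finishes the proof. ∎

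### C. Comparison with Earlier Proofs

The posterior route [5], [6] is the closest to Theorem 1. To apply it to MD-FDR, one conditions on all the data that the procedure collects. One then shows that the conditional probability of $\{t^{(k)}>T^{(k)}\}$ equals the posterior of stream $k$ evaluated at the random time $T^{(k)}$. Finally, Bayes' formula translates the thresholds on $G^{(k)}_n$ into thresholds on that posterior.

Our proof rests on the same two features of the problem: the streams are independent, and declared streams are not read. However, it keeps $n$ fixed and absorbs the random denominator into the integrand $w$. No posterior is formed, and no stopped σ-field appears. The three steps above reduce to (4), which is Wald's comparison of densities [1] with a weight in place of an indicator.

The e-value route [7], [8] gives conclusions like Theorem 2. It first shows that each statistic is a supermartingale, before its change point, in the joint filtration of all streams. It then applies optional stopping and combines the result with self-consistency. For MD-FDR, each statistic must also be frozen at its own declaration time, since [8] evaluates the set reported at a single stopping time. Theorem 1 uses none of these steps, and Theorem 2 retains only self-consistency.

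The original proof [3] treats the deadline as a perturbation of a procedure that runs forever, which produces the extra term in (5). In (4), a deadline only makes some of the $W_{k,n}$ vanish and alters the denominator, which the proof never needs to estimate.

## V. EXTENSION TO DETECTION AND ISOLATION

Suppose now that each stream also has a type in $[J]$, with $J\ge2$. The type has distribution $\rho$ and is independent of the change point and of the other streams. Type $j$ has post-change density $h_j$. A declaration includes a type, and $V$ counts the declarations that are premature or name the wrong type.

Let $f_{n,j}$ be $f_n$ with $h_j$ in place of $h_1$. The procedure MDI-Heuristic [3, Alg. 4] is Algorithm 1 run on the statistic

$$
S_n=\max_{j\in[J]}\frac{f_{n,j}}{g_n\vee\max_{i\ne j}f_{n,i}}, \tag{7}
$$

and it reports a maximizing index $\hat\jmath$. We take the inner maximum in [3, eq. (71)] to range over the competing types $i\neq j$.

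**Theorem 3.** *In this model, MDI-Heuristic with statistic (7) has* $\mathrm{FDR}\le J\alpha$ *for every deadline. For all $K$, $J\ge2$, $\alpha\in(0,1)$, and $\bar N\ge2$, there are densities and priors for which*

$$
\mathrm{FDR}=\frac{(J-1)\alpha}{1+(J-1)\alpha}. \tag{8}
$$

*Proof.* Fix $k$ and $n$, and take $w$ as before. On the event that a declaration of stream $k$ at epoch $n$ with type $\hat\jmath=\hat\jmath(x)$ would be false, the first $n$ samples have sub-probability density

$$
e(x)=\rho_{\hat\jmath}\,P(t^{(k)}>n)\,g_n(x)+\sum_{i\ne\hat\jmath}\rho_i f_{n,i}(x)
\;\le\; g_n(x)\vee\max_{i\ne\hat\jmath}f_{n,i}(x).
$$

Property (6) holds with $S_n$ in place of $G_n^{(k)}$, so

$$
w\,e\le\frac{\alpha}{K}\,\mathbf 1\{w>0\}\,f_{n,\hat\jmath}
\le\frac{\alpha}{K}\,\mathbf 1\{w>0\}\sum_{j}f_{n,j}.
$$

Let $P_j$ be the law under which stream $k$ has type $j$ and the other streams are unchanged. Integrating as in (4), the pair $(k,n)$ contributes at most $(\alpha/K)\sum_jP_j(T^{(k)}=n)$ to the FDR. Summing over $n$ and $k$ gives $J\alpha$.

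For (8), take $\pi_1=1$, uniform $\rho$, the alphabet $\{0,1,\dots,J\}$, and $c=\alpha/(1+(J-1)\alpha)$. Let $h_0$ put mass $c$ on each symbol in $[J]$ and the remaining mass on $0$. Let $h_j$ put mass $c/\alpha$ on $j$ and mass $c$ on each other symbol in $[J]$.

Almost surely, every stream has $S_1=1/\alpha=Q_K$. All $K$ streams are therefore declared at epoch 1, each with its first sample as the reported type. Each report is wrong with probability $(J-1)c$, which is (8). ∎

For $J=3$ and $\alpha=0.1$, the FDR in (8) is $1/6$. Thus MDI-Heuristic does not always meet its nominal level, but running it with $\alpha/J$ in place of $\alpha$ guarantees level $\alpha$.

## VI. CONCLUSION

For independent streams with known densities and a known prior, FDR control of MD-FDR follows from two facts: a stream is declared only where $g_n\le\alpha f_n$, and it is not read afterward. Integrating this inequality proves the main theorem of [3] for every deadline, without its remainder term or regularity assumptions. The ranked thresholds play no part in that proof. They are what allows the same integration to cover fixed change points.
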